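# The Number of Typical Sets in Reinforcement Learning and its Relation to Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic equipartition property of reinforcement learning was proved for a policy that is held fixed. We determine what it costs to keep the property while learning. We treat Markov decision processes of fixed finite size, with at least two actions, two rewards and three state-reward pairs, whose transition probabilities are bounded away from zero. The horizon $n$ is known. Except with a fixed probability below $1/3$, the empirical sequence must fall in one of $\ell$ typical sets, in each of which the log-probabilities differ by at most $\sigma$. When $\sigma$ is a sufficiently large multiple of $\log n$, sublinear minimax regret is impossible for $\ell=1$. The minimax regret is of order $n^{3/4}/\sqrt{\log n}$ for $\ell=2$, and of the unconstrained order $\sqrt n$ for every $\ell\ge3$. We also give matching bounds for all larger widths up to $n$. For two sets, the exponent of the regret stays at $3/4$ until $\sigma=n^{1/8}$ and falls to $1/2$ at $\sigma=\sqrt n$.

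**Keywords:** reinforcement learning, Markov decision process, asymptotic equipartition property, stochastic complexity, minimax regret, list replicability

## 1 Introduction

The asymptotic equipartition property (AEP) says that almost all of the probability of a source is carried by one set of nearly equi-probable sequences (Shannon, 1948). Iwata, Ikeda, and Sakai (2006) proved it for the empirical sequences of an ergodic Markov decision process (MDP) under a fixed policy, and called the exponent of the typical set the stochastic complexity (SC). To apply it to reinforcement learning, they assumed that the policy changes slowly enough for the AEP to persist. A later analysis also takes the AEP as a hypothesis (Iwata, 2011). How much return must an agent give up to make this hypothesis true?

We answer this question up to constant factors, for a known horizon $n$ and for MDPs of fixed size with transition probabilities bounded away from zero. The answer depends on how many typical sets are allowed. Suppose that probabilities within each set must agree up to a fixed, sufficiently large power of $n$, and that the failure probability is below $1/3$. Then one set excludes sublinear regret, and two sets cost regret of order $n^{3/4}/\sqrt{\log n}$. Three sets cost only the order $\sqrt n$ that every agent pays. The number three does not grow with the size of the MDP, although the constants do.

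The closest quantitative result is that of Chen and Lu (2026) for bandits; see also (Wang, Ye, & Zhong, 2026). For algorithms with sublinear regret, under mild regularity conditions, the product of the worst-case regret and the worst-case standard deviation of the pull counts is at least of order $n^{3/2}$. This is tight up to logarithms. Our formula for one set is the counterpart of their trade-off and is included for comparison. The contribution of this paper concerns two or more sets, where the trade-off takes a different form and then disappears.

Allowing a short list of outcomes is the idea of list replicability (Chase, Moran, & Yehudayoff, 2023; Dixon, Pavan, Vander Woude, & Vinodchandran, 2023). That literature also introduced the topological use of a most likely outcome on which our lower bound builds. For lists of action sequences or policies, the necessary list size grows with the problem (Chen, Pavan, Vinodchandran, Wang, & Yang, 2025; Zhang et al., 2025). Here the listed quantity is the log-probability of the whole sequence, and the constraint appears in the exponent of the regret. To our knowledge, the rates for two and three sets are new.

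Section 2 fixes the model, and Section 3 states the main theorems. Section 4 describes the agents that attain the bounds, and Section 5 concludes. Appendix A collects standard tools, and Appendix B contains the proofs.

## 2 Preliminaries

Let $\mathcal S$, $\mathcal A$ and $\mathbb R_0\subset[0,1]$ be finite sets of states, actions and rewards, of sizes $I$, $J$ and $K$. We assume $J\ge2$, $K\ge2$ and $IK\ge3$. An *outcome* is a pair of a next state and a reward. An *environment* $\theta$ consists of the probabilities
$$p_{iji'k}=\Pr\big(s(t+1)=s_{i'},\,r(t+1)=r_k\mid s(t)=s_i,\,a(t)=a_j\big).$$
We fix $0<\nu<1/(IK)$ and consider all environments with $p_{iji'k}\ge\nu$ for all indices. The initial state is fixed.

An *agent* knows $n$ but not $\theta$. It specifies the distribution of $a(t)$ as a function of the history through $s(t)$. The empirical sequence $\boldsymbol x$ consists of the $n$ actions and their outcomes. Its law is $P_\theta$, and its *self-information* is
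$$\iota_\theta(\boldsymbol x)=-\log P_\theta(\boldsymbol x).$$
This includes the probabilities of the agent's own choices. Logarithms are natural.

We fix a failure probability $0<\delta<1/3$. Positive constants $c,C,\ldots$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $I,J,\mathbb R_0,\nu,\delta$ unless stated otherwise. Unnumbered constants may change from line to line. Throughout, $n$ is sufficiently large in terms of these parameters.

### 2.1 Stochastic Complexity and Regret

Let $\Pi$ be the set of deterministic stationary policies. For $\pi\in\Pi$, let $g_\pi$ be the stationary mean reward. Let $h_\pi$ be the SC, which here is the stationary conditional entropy of the outcome given the state. Put $g^*=\max_\pi g_\pi$ and $\Delta_\pi=g^*-g_\pi$. The *regret* of an agent is
$$ng^*-\mathrm E_\theta\sum_{t=1}^n r(t+1).$$
It never exceeds $n$.

We often use the function
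$$\eta(w)=w\log(e/w),\qquad 0\le w\le1.$$
It is increasing and concave, and it dominates both $w$ and the binary entropy $\mathrm H_2(w)$.

### 2.2 Flat Sets

**Definition 2.1 (Flat set)** *A set of sequences of positive probability is $\sigma$-flat under $\theta$ if $|\iota_\theta(\boldsymbol x)-\iota_\theta(\boldsymbol x')|\le\sigma$ for any two of its elements.*

Suppose that a $\sigma$-flat set has probability $p$ and contains a sequence of self-information $L$. Then it has between $pe^{L-\sigma}$ and $e^{L+\sigma}$ elements. Thus flatness also gives the counting part of the AEP.

**Definition 2.2 (Equipartition)** *An agent has $(\ell,\sigma)$-equipartition if, for every $\theta$, there are $\ell$ sets that are $\sigma$-flat under $\theta$ and whose union has probability at least $1-\delta$. We write $\mathcal R_\ell(n,\sigma)$ for the infimum of the worst-case regret over such agents, and set it to $n$ if there is none.*

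The sets may depend on $\theta$, and the agent need not know them. The usual AEP corresponds to $\ell=1$ and $\sigma=o(n)$.

**Example 2.1** *Let $I=1$, and let two actions have the same mean reward but different entropies $h_1$ and $h_2$. An agent that experiments briefly and then commits to the apparently better action has $\iota_\theta/n$ near $h_1$ on some runs and near $h_2$ on others. Within each branch, $\iota_\theta$ in general still fluctuates by order $\sqrt n$.*

## 3 Equipartition and Regret

We begin with the lower bounds. They require only one flat set of sufficiently large probability.

**Theorem 3.1 (Lower bounds)** *Every agent has worst-case regret at least $c\sqrt n$. Moreover, let $M\ge1$ and $\sigma\ge1$. Suppose that an agent has regret at most $M\sqrt n$ in every environment, and that every environment has a $\sigma$-flat set of probability at least $p$. Then, with constants that also depend on $p$:*

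1. *If $p>1/2$, then $M\ge c\min\{\sqrt n,\ n/\sigma\}$.*
2. *If $p>1/3$, then $M^2\log(eM)\ge c\sqrt n$ or $M^3\log(eM)\ge cn/\sigma^2$.*

Appendix B.1 contains the proof. The second assertion comes from a two-parameter family of environments. Around a rectangle of parameters, the self-information descends in many small steps on one side and has to come back in a few large jumps on another. If no three well-separated levels may meet inside the rectangle, this can happen only when the rectangle contains many distinguishable environments.

The next theorem shows that all these bounds are attained.

**Theorem 3.2 (Upper bounds)** *There are constants $M_0$ and $C$ with the following property. For $M_0\le M\le\sqrt n$, each of the following is achieved by some agent whose regret is at most $CM\sqrt n$ in every environment:*

1. *$(1,\ Cn/M)$-equipartition;*
2. *$\big(2,\ C\log n+C\sqrt{n/(M^3\log M)}\big)$-equipartition, and $(2,\ C\log n)$-equipartition if $M^2\log M\ge C\sqrt n$;*
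3. *$(3,\ C\log n)$-equipartition.*

The agents are described in Section 4 and analyzed in Appendices B.2 and B.3. Combining the two theorems gives our main result.

**Theorem 3.3 (Minimax regret under equipartition)** *In the setting of Section 2, there is a constant $C_0$ such that, uniformly for $C_0\log n\le\sigma\le n$,*
$$\mathcal R_1(n,\sigma)\asymp\min\Big\{n,\ \frac{n^{3/2}}{\sigma}\Big\},\tag{1}$$
$$\mathcal R_2(n,\sigma)\asymp\min\Big\{\frac{n^{3/4}}{\sqrt{\log n}},\ \sqrt n\Big(\frac{B}{\log B}\Big)^{1/3}\Big\},\qquad B=e+\frac n{\sigma^2},\tag{2}$$
$$\mathcal R_\ell(n,\sigma)\asymp\sqrt n\qquad(\ell\ge3).\tag{3}$$

The deduction is in Appendix B.4. The orders are as follows.

| Width | $\ell=1$ | $\ell=2$ | $\ell\ge3$ |
|---|---|---|---|
| $C_0\log n\le\sigma\le n^{1/8}$ | $n$ | $n^{3/4}(\log n)^{-1/2}$ | $\sqrt n$ |
| $\sigma=n^s$, fixed $s\in(1/8,1/2)$ | $n$ | $n^{(5-4s)/6}(\log n)^{-1/3}$ | $\sqrt n$ |
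| $\sqrt n\le\sigma\le n$ | $n^{3/2}/\sigma$ | $\sqrt n$ | $\sqrt n$ |

**Remark 3.1** *Take the tolerances in (Iwata et al., 2006, Theorem 3.2) to be of order $(\log n)/n$. That theorem then gives one typical set of width $O(\sqrt n(\log n)^{3/2})$ for a fixed policy. By (1), an agent that keeps this guarantee in every environment has worst-case regret at least $cn/(\log n)^{3/2}$. By (2), a second set of the same width reduces the regret to order $\sqrt n$. By (3), a third set also reduces the width to $O(\log n)$.*

**Remark 3.2** *Suppose that we ask only for one $\sigma$-flat set of a fixed probability $p$, with constants now depending on $p$. The minimax regret has order (1) for $1/2<p<1$, order (2) for $1/3<p<1/2$, and order (3) for $0<p<1/3$. The lower bounds are Theorem 3.1. For the upper bounds, take $\delta$ small in Theorem 3.2 and keep the most probable set.*

## 4 The Role of Stochastic Complexity in Attaining the Bounds

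An agent can raise its self-information by randomizing. Deviating from a policy with probability $\epsilon$ costs $O(\epsilon)$ in reward and adds order $\epsilon\log(1/\epsilon)$ to the SC. This logarithmic sensitivity appears in (Iwata et al., 2006, Theorem 4.3). We use it as a feedback control, which reduces the construction of an agent to a rounding problem in two variables.

### 4.1 Steering the Self-Information

Given $M$, put $R=M\sqrt n$ and $\rho=R/n\le1$, and define
$$y_\pi=\sqrt{R(\rho+\Delta_\pi)}\ \ge M,\qquad w_\pi=\frac{M^2}{y_\pi^2}=\frac{\rho}{\rho+\Delta_\pi}\ \ge\frac\rho2 .$$
Up to constants, $w_\pi$ is the fraction of time that a regret budget $R$ allows for $\pi$. The variable $y_\pi$ measures the gap in units of its estimation error.

Let $y$ be the second smallest of the $y_\pi$, counted with multiplicity, and put $w=M^2/y^2$. Let
$$f=\sum_\pi\lambda_\pi h_\pi,\qquad \lambda_\pi\propto\big(2-y_\pi^2/M^2\big)_+,\qquad\sum_\pi\lambda_\pi=1 .$$
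Thus $f$ is an average of the SCs of the nearly optimal policies.

**Theorem 4.1 (Steering)** *There are constants $\alpha,C_1,C,M_0$ with the following property. Let $M_0\le M\le\sqrt n$. Let $\chi$ be a function, defined for all $f\ge0$ and $y\ge M$, such that*
$$\alpha w\le\chi(f,y)-f\le12\alpha\,\eta(w),\qquad w=M^2/y^2.\tag{4}$$
*Then some agent has regret at most $CR$ in every environment and forms estimates $\hat f\ge0$ and $\hat y\ge M$ such that, with probability at least $1-\delta$,*
$$|\hat y-y|\le C_1,\qquad|\hat f-f|\le\begin{cases}C_1/M&\text{always},\\ C_1/\sqrt n&\text{if }y\ge2M,\end{cases}\tag{5}$$
$$\big|\iota_\theta(\boldsymbol x)-n\chi(\hat f,\hat y)\big|\le C\log n.\tag{6}$$

This is proved in Appendix B.2. It remains to choose $\chi$ so that it takes few values on the box (5).

### 4.2 One and Three Sets

For one set we take $\chi=f+\alpha w$.

For three sets we take the point of $[f+\alpha w,\ f+2\alpha w]$ that is an integer multiple of the largest power $2^k$, $k\in\mathbb Z$. This point is unique, because one of two consecutive multiples of $2^k$ is a multiple of $2^{k+1}$. The rule is akin to the brick covering of the hyperbolic plane (Gromov, 1993).

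### 4.3 Two Sets

Near a tie between policies, the error in $\hat f$ forces a coarse rounding grid. Away from ties, (4) forces a fine one. Switching from one grid to the other would create points where three values meet. We therefore deform one grid slowly into the other, and make the rounding boundaries zigzag so that the deformation is driven by $f$, which is then known very accurately. The device is reminiscent of the corrugations of Nash (1954).

Let $C_2$ be a large constant, and let $N$ be the largest even integer such that
$$w_0:=\Big(\frac M{32C_1N}\Big)^2\ge\frac{C_2}{M\log M}.$$
For $M_0$ large, we have
$$N\asymp\sqrt{M^3\log M},\qquad w_0\le\frac{4C_2}{M\log M},\qquad \log\frac e{w_0}\ge\max\Big\{4,\frac{\log M}2\Big\}.\tag{7}$$
Put
$$v=\frac y{32C_1},\qquad\xi=f+\alpha(w-4w_0)_+,\qquad q_j=4^{-j}\alpha\,\eta(w_0),$$
so that $w=w_0(N/v)^2$. For $v<N$, define
$$\chi=q_0\big(\lfloor\xi/q_0\rfloor+2\big).\tag{8}$$

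For $j\ge0$, call $[2^jN,2^{j+1}N)$ *zone $j$*. For $v$ in this zone, let $m$ be an even integer nearest to $v$, and put
$$z=4|v-m|,\qquad k=\Big\lfloor\frac\xi{q_{j+1}}+z\Big\rfloor,\qquad V=m+\operatorname{sgn}(v-m)\,G\Big(k-\frac\xi{q_{j+1}}\Big),$$
where $G(s)=\min\{1,(s-1)_+\}$. With $\lambda=V/(2^jN)-1$, define
$$\chi=(1-\lambda)\,q_j\big(\lfloor k/4\rfloor+2\big)+\lambda\,q_{j+1}(k+2).\tag{9}$$
The number $V$ follows $v$ to within one. Yet between consecutive integer values of $v$, and for fixed $k$, it depends only on $\xi$.

## 5 Conclusions

For MDPs of fixed size with transition probabilities bounded away from zero, and a known horizon, we have determined the order of the minimax regret under equipartition. The result covers every number of typical sets and every width between $C_0\log n$ and $n$. A single typical set of width $o(n)$ is incompatible with regret $O(\sqrt n)$, whereas three sets of logarithmic width are compatible with it. Our agents enumerate the deterministic policies, so the constants can be exponential in the number of states. The best dependence on the size of the MDP, and the case of an unknown horizon, are not settled here.

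## A Related Theorems

We use the following consequence of the inequalities of Doob and Burkholder (Hall & Heyde, 1980, Chapter 2). If martingale differences $Z_t$ have uniformly bounded fourth moments, then
$$\mathrm E\max_{T'\le T}\Big|\sum_{t\le T'}Z_t\Big|^4\le CT^2.\tag{10}$$

**Lemma A.1 (Running a policy)** *Let $\pi\in\Pi$.*

1. *Let $F$ be a function of a state and an outcome, and let $F_t$ be its value at step $t$. There is a function $u$ with $|u|\le C\max|F|$ such that, whenever $a(t)=\pi(s(t))$, the conditional mean of $F_t+u(s(t+1))-u(s(t))$ is the stationary mean of $F$ under $\pi$.*
2. *A run of $\pi$ for $T$ steps from any state gives estimates $\hat g$ and $\hat h\in[0,\log IK]$ with $\mathrm E(|\hat g-g_\pi|+|\hat h-h_\pi|)^4\le C/T^2$.*
3. *The regret of any agent is a sum of nonnegative expected step costs, plus $O(1)$. A step with $a(t)=\pi(s(t))$ costs at most $\Delta_\pi/\nu$.*

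*Proof.* All state transition probabilities are at least $\nu$, so the chain converges geometrically at a uniform rate. For the first assertion, take $u(s)=\sum_{t\ge1}(\mathrm E[F_t\mid s(1)=s]-\bar F)$, where $\bar F$ is the stationary mean.

By this and (10), the empirical frequency of each state-outcome pair has an error with fourth moment $O(T^{-2})$. The stationary frequencies are at least $\nu^2$. The mean reward and the conditional entropy are bounded functions of the frequencies, and are Lipschitz where all frequencies exceed $\nu^2/2$. Hence the plug-in estimates satisfy the second assertion.

Finally, let $u^*$ be the uniformly bounded bias function in the average-reward optimality equation (Puterman, 1994, Chapter 8). The step costs
$$g^*+u^*(s)-\mathrm E[r(t+1)+u^*(s(t+1))\mid s,a]$$
are nonnegative and telescope to the regret up to $O(1)$. Their stationary mean under $\pi$ is $\Delta_\pi$, and each state has stationary probability at least $\nu$. ∎

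Let $\iota_t$ be the self-information of the first $t$ steps. Let $\hat\iota_t$ be the same sum with each outcome probability replaced by Laplace's add-one prediction for the current state-action pair. The agent can compute $\hat\iota_t$.

**Lemma A.2 (Observing the self-information)** *With probability at least $1-1/n$, we have $|\hat\iota_t-\iota_t|\le C\log n$ for all $t\le n$.*

*Proof.* For each state-action pair, Laplace's rule assigns at least $(n+1)^{-IK}$ times the maximum likelihood. Thus $\hat\iota_t-\iota_t\le I^2JK\log(n+1)$. Also, $\exp(\iota_t-\hat\iota_t)$ is a nonnegative martingale of mean one, so it ever exceeds $n$ with probability at most $1/n$. ∎

**Lemma A.3 (Change of measure)** *If $P_\theta$ and $P_{\theta'}$ are at total variation distance at most $\tau$, then $P_\theta(|\iota_\theta-\iota_{\theta'}|>1)\le3\tau$.*

*Proof.* The events $\{P_\theta>eP_{\theta'}\}$ and $\{P_{\theta'}>eP_\theta\}$ have $P_\theta$-probability at most $\tau/(1-e^{-1})$ and $\tau/(e-1)$, respectively. ∎

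## B Proofs

### B.1 Proof of Theorem 3.1

**The environments.** Let $U$ be the uniform distribution on outcomes, and put $H_0=\log IK$. Choose vectors $\boldsymbol d\ne0$ and $\boldsymbol e$, indexed by outcomes and each summing to zero, with
$$\sum d_{i'k}r_k=0,\qquad\sum e_{i'k}r_k=1.$$
They exist because $IK\ge3$ and $K\ge2$. Scale $\boldsymbol d$ so that $U+\boldsymbol d$ has entries at least $\nu$, and define $\gamma>0$ by $\mathrm H(U+\boldsymbol d)=H_0-3\gamma$. Choose $0<\Delta_*\le1$ so that, for $|\Delta|\le\Delta_*$, the law $U-\Delta\boldsymbol e$ has entries at least $\nu$ and entropy at least $H_0-\gamma/2$.

For $0\le\xi\le1$ and $|\Delta|\le\Delta_*$, define $\theta=(\xi,\Delta)$ as follows. In every state, action $a_1$ has outcome law $U+\xi\boldsymbol d$, action $a_2$ has law $U-\Delta\boldsymbol e$, and every other action has law $U-\Delta_*\boldsymbol e$. The best action is $a_1$ if $\Delta>0$ and $a_2$ if $\Delta<0$. Every other action loses at least $|\Delta|$ per use.

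Let $N_j$ be the number of uses of $a_j$. The chain rule gives
$$\mathrm D(P_\theta\|P_{\theta'})\le C\big\{n(\xi-\xi')^2+\mathrm E_\theta[N_2]\,(\Delta-\Delta')^2\big\}.\tag{11}$$
For $\Delta=c/\sqrt n$ with $c$ small, Pinsker's inequality puts the laws under $(0,\Delta)$ and $(0,-\Delta)$ within total variation distance $1/2$. Their regrets are at least $\Delta\,\mathrm E[n-N_1]$ and $\Delta\,\mathrm E[N_1]$, respectively, and so sum to at least $n\Delta/2$. This proves the bound $c\sqrt n$.

**A level for each environment.** Put $R=M\sqrt n$ and $\rho=R/n$, and let $\mathcal T_\theta$ be the given flat set. Suppose that $|\Delta|\ge2\rho$. Put $w=\rho/|\Delta|$, and let $h$ be the entropy of the outcome of the best action. The expected number of other actions is at most $nw$, and $nw\ge\sqrt n$.

The part of $\iota_\theta$ due to the agent's choices is nonnegative. Its mean is at most
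$$\sum_t\mathrm H(a(t))\le n\eta(w)+nw\log J,$$
by concavity and monotonicity of $\eta$. The part due to outcomes differs from $nh$ by at most $nwH_0+\sqrt n\log(1/\nu)$ in mean absolute value. Hence $\mathrm E_\theta|\iota_\theta-nh|\le Cn\eta(w)$. Since $p>1/3$, Markov's inequality shows that some sequence in $\mathcal T_\theta$ has self-information $L(\theta)$ with
$$|L(\theta)-nh|\le C_3\,n\,\eta(w).\tag{12}$$
For $|\Delta|<2\rho$, let $L(\theta)$ be the self-information of any sequence in $\mathcal T_\theta$.

Choose a constant $\Lambda\ge2$ with $C_3\eta(1/\Lambda)\le\gamma/2$. If $\Lambda\rho>\Delta_*$, then $M\ge c\sqrt n$ and both assertions hold. Assume otherwise. Let $\bar L(\theta)$ be the point of $[n(H_0-2\gamma),\,n(H_0-\gamma)]$ nearest to $L(\theta)$. By (12),
$$\bar L(\xi,\Delta)=\begin{cases}n(H_0-\gamma)&\text{if }\Delta\le-\Lambda\rho,\text{ or if }\xi=0\text{ and }\Delta\ge\Lambda\rho,\\ n(H_0-2\gamma)&\text{if }\xi=1\text{ and }\Delta\ge\Lambda\rho.\end{cases}\tag{13}$$

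**Nearby environments.** Choose $\tau>0$ with $p-4\tau>1/2$ for the first assertion, and with $p-4\tau>1/3$ for the second. Call two environments *close* if their laws are within total variation distance $\tau$. If $\theta'$ is close to $\theta$, then Lemma A.3 and the flatness of $\mathcal T_{\theta'}$ give
$$P_\theta\big(|\iota_\theta-L(\theta')|\le\sigma+1\big)\ge p-4\tau .$$
If $p>1/2$, any two such events intersect, so close environments have values of $\bar L$ within $2\sigma+2\le4\sigma$. If $p>1/3$, three such events cannot be disjoint. Therefore:

(∗) *Among three pairwise close environments, some two have values of $\bar L$ within $4\sigma$.*

**The grid.** Let $\Lambda\rho\le\Delta_0\le\Delta_*$, and let $\tau'\le1$ be a small constant. Divide the rectangle $[0,1]\times[-\Lambda\rho,\Delta_0]$ into cells as follows.

- Divide $[0,1]$ into $O(\sqrt n)$ intervals of length at most $\tau'/\sqrt n$.
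- Divide $[-\Lambda\rho,\Lambda\rho]$ into $O(M)$ intervals of length at most $\tau'/\sqrt n$.
- Divide $[\Lambda\rho,\Delta_0]$ into $O(\sqrt{R\Delta_0})$ intervals on each of which $\sqrt{R\Delta}$ increases by at most $\tau'$.

On an interval $[\Delta,\Delta']$ of the last kind, $\mathrm E[N_2]\le R/\Delta$ at both ends. Since $\sqrt{R\Delta}\ge M\ge1$, we also have $\Delta'-\Delta\le3\tau'\sqrt{\Delta/R}$. By (11) and Pinsker's inequality, the corners of every cell are pairwise close when $\tau'$ is small. There are $O(\sqrt{nR\Delta_0})$ cells.

For $p>1/2$, follow the side $\xi=1$ from $\Delta=-\Lambda\rho$ to $\Delta=\Lambda\rho$. By (13), $\gamma n\le4\sigma\cdot O(M)$. This proves the first assertion.

**Summing around the rectangle.** For $p>1/3$, take
$$w_0=\frac{c_1}{M\log(eM)},\qquad\Delta_0=\frac\rho{w_0},$$
where $c_1\le1/\Lambda$ is a small constant. If $\Delta_0>\Delta_*$, then $M^2\log(eM)\ge c\sqrt n$, as required. Otherwise the grid is defined.

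On the top side $\Delta=\Delta_0$, (12) shows that adjacent values of $\bar L$ differ by at most
$$2C_3n\eta(w_0)+C\sqrt n\le b:=C_4\,n\,\eta(w_0),$$
where $C_4$ does not depend on $c_1$. Note that $M\eta(w_0)\le c_1(2+\log(1/c_1))$.

Let $\phi(z)=\max\{-b,\min\{z,b\}\}$. Split each cell into two triangles, and give each directed edge $\theta\to\theta'$ the weight $\phi(\bar L(\theta')-\bar L(\theta))$. Reversing an edge changes the sign of its weight. Thus the sum of the weights around the rectangle equals the total of the sums around the triangles.

Around a triangle the three differences satisfy $z_1+z_2+z_3=0$. By (∗), we may assume $|z_1|\le4\sigma$. Since $\phi$ is odd and 1-Lipschitz,
$$|\phi(z_1)+\phi(z_2)+\phi(z_3)|\le|z_1|+|\phi(z_2)-\phi(z_1+z_2)|\le8\sigma .$$

On the top side of the rectangle no difference is truncated, so the weights sum to $\pm\gamma n$. By (13), the bottom side contributes zero, and the vertical sides have nonzero weights only on the $O(M)$ edges with $|\Delta|\le\Lambda\rho$. These edges contribute $O(Mb)$, which is at most $\gamma n/2$ when $c_1$ is small. Therefore
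$$\gamma n/2\le C\sigma\sqrt{nR\Delta_0}.$$
Since $R\Delta_0=M^2/w_0=M^3\log(eM)/c_1$, the second assertion follows. ∎

### B.2 Proof of Theorem 4.1

**Constants.** For each $\pi$, take the function $u$ of Lemma A.1(1) for the self-information $Y_t$ of the outcome. Suppose that the agent deviates from $\pi$ with probability at most $\epsilon$ at step $t$. Then the conditional mean of $Y_t+u(s(t+1))-u(s(t))$ is within $C_5\epsilon$ of $h_\pi$. Choose $\epsilon_0\le1/2$ such that
$$\nu\mathrm H_2(\epsilon)-C_5\epsilon\ge\frac\nu2\eta(\epsilon)\qquad(0\le\epsilon\le\epsilon_0).\tag{14}$$
Put $\alpha=\nu\epsilon_0/104$. Choose $\kappa>0$ with $3|\Pi|\kappa\le1/2$ and $12|\Pi|\kappa\log(IK)\le\alpha/4$. Later constants may depend on $\kappa$, and $M_0$ is chosen last.

**First phase.** We use successive elimination (Even-Dar, Mannor, & Mansour, 2006). The epochs have lengths $T_k=2^k$, for all $k\ge0$ with $T_k\le\kappa n$. In epoch $k$, run each remaining policy for $T_k$ steps and estimate its mean reward from that run. Then discard the policies whose estimates are more than $b_k=\kappa R/T_k$ below the largest.

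Let $n_\pi$ be the length of the last such run of $\pi$. After the epochs, run every $\pi\in\Pi$ for $n_\pi$ more steps to obtain fresh estimates $\hat g_\pi$ and $\hat h_\pi$. Policy $\pi$ has now been used for $N_\pi\le3n_\pi$ steps, so the phase ends at a time $t_1\le n/2$.

Put $\hat\Delta_\pi=\max_{\pi'}\hat g_{\pi'}-\hat g_\pi$. Define $\hat y_\pi,\hat w_\pi,\hat y,\hat w,\hat\lambda_\pi,\hat f$ by the formulas of Section 4.1.

Let $e_k$ be the largest estimation error in epoch $k$, and put $D=\sum_k2e_k\mathbf 1\{2e_k>b_k\}$. By Lemma A.1(2),
$$\mathrm ED\le\sum_k\frac{16\,\mathrm Ee_k^4}{b_k^3}\le\frac{Cn}{R^3}\le\frac C{\sqrt n}.$$
The gap of the best remaining policy increases in epoch $k$ only if $2e_k>b_k$, and then by at most $2e_k$. Hence a policy that survives epoch $k$ has $\Delta_\pi\le2b_k+D$. It follows that $n_\pi\Delta_\pi\le1+4\kappa R+nD$, and therefore
$$\mathrm E\sum_\pi n_\pi\Delta_\pi\le CR.\tag{15}$$

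**Accuracy of the estimates.** The probability that $4e_k>b_k$ for some $k$ is at most $C\sum_kT_k^2/R^4\le C/M^4\le\delta/8$. Outside this event, no optimal policy is discarded. A policy that survives epoch $k$ then has $\Delta_\pi\le3b_k/2$, and one discarded in epoch $k$ has $\Delta_\pi\ge b_k/2$. A policy that is never discarded has $n_\pi>\kappa n/2$. Together with $n_\pi\le\kappa n$, these facts give
$$\kappa nw_\pi/2\le n_\pi\le4\kappa nw_\pi.\tag{16}$$
Since $nw_\pi=R^2/y_\pi^2$, Lemma A.1(2) shows that, except with a further probability $\delta/8$,
$$|\hat g_\pi-g_\pi|+|\hat h_\pi-h_\pi|\le Cy_\pi/R\qquad\text{for all }\pi.\tag{17}$$

We have $\Delta_\pi=(y_\pi^2-M^2)/R$, and $Cy_\pi-y_\pi^2$ is decreasing for $y_\pi\ge M\ge C$. Thus $|\max_\pi\hat g_\pi-g^*|\le CM/R$. Hence $|\hat\Delta_\pi-\Delta_\pi|\le2Cy_\pi/R$, which gives $|\hat y_\pi-y_\pi|\le2C$. The same bound holds for the second smallest values.

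The weights $(2-y_\pi^2/M^2)_+$ have maximum one and are estimated within $O(1/M)$. A policy with positive true or estimated weight has $y_\pi\le2M$, and so $|\hat h_\pi-h_\pi|\le C/\sqrt n$. If $y\ge2M$, the unique optimal policy is the only one with positive true or estimated weight. This proves (5). Also, $1/2\le\hat w_\pi/w_\pi\le2$ for all $\pi$, and likewise for $\hat w/w$.

The first phase consists of $O(\log n)$ runs and involves no randomization. By Lemma A.1(1), (10) and Lemma A.2, except with a further probability $\delta/8+1/n$, the conclusion of Lemma A.2 holds and
$$\Big|\hat\iota_{t_1}-\sum_\pi N_\pi h_\pi\Big|\le C\sqrt n.\tag{18}$$
Call the intersection of the events above the *good event*. On it,
$$\sum_\pi N_\pi|h_\pi-\hat f|\le\alpha nw/4+C\sqrt n.\tag{19}$$
Indeed, if $y<2M$, then $w>1/4$ and every $N_\pi\le3\kappa n\le12\kappa nw$. If $y\ge2M$, then (16) gives $N_\pi\le12\kappa nw$ for every nonoptimal policy, while the optimal one has $|h_\pi-\hat f|\le C_1/\sqrt n$. The choice of $\kappa$ gives (19) in both cases.

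**Second phase.** Divide the remaining $n'=n-t_1$ steps into consecutive blocks, one for each $\pi$ with $\hat\lambda_\pi>0$, of lengths $n'\hat\lambda_\pi+O(1)$. Let $\pi_t$ be the policy of the block containing $t$. Among the two policies with the smallest $\hat y_\pi$, let $\pi_t'$ be one that differs from $\pi_t$.

With $T=n-t+1$ and a constant $C_6$ fixed below, put
$$\beta_t=C_6\sqrt{\frac{\log(en/T)}T},\qquad\text{so that }\sum_t\beta_t=O(\sqrt n).$$
Define a reference path
$$\bar\iota_t=\hat\iota_{t_1}+\sum_{t_1<t'\le t}(\hat h_{\pi_{t'}}+\mu+\beta_{t'}),$$
where $\mu$ is determined by $\bar\iota_n=n\chi(\hat f,\hat y)$. The agent checks that
$$0\le\mu\le26\alpha\,\eta(\hat w),\qquad\kappa n\hat w_\pi\le4n_\pi\quad\text{for all }\pi.\tag{20}$$
If the check fails, it follows a policy that was never discarded until the end.

The check passes on the good event. Its second part follows from (16). For the first part, (18) and (19) give
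$$\big|n'\mu-n(\chi(\hat f,\hat y)-\hat f)\big|\le\alpha nw/4+C\sqrt n\le\alpha n\hat w,$$
because $nw\ge M\sqrt n/2$ and $M_0$ is large. Now use (4) and $n'\ge n/2$.

When the check passes, define $\epsilon_t\le\epsilon_0$ by
$$\frac\nu2\eta(\epsilon_t)=\min\Big\{\mu+2\beta_t,\ \frac\nu2\eta(\epsilon_0)\Big\}.$$
Call step $t$ *active* if $\hat\iota_{t-1}<\bar\iota_{t-1}$, and *passive* otherwise. In a passive step the agent follows $\pi_t$. In an active step it follows $\pi'_t$ with probability $\epsilon_t$ and $\pi_t$ otherwise.

By (20) and concavity, $\mu\le(\nu/4)\eta(\epsilon_0\hat w)$. Considering the cases $2\beta_t\le\mu$ and $2\beta_t>\mu$ separately, we obtain
$$1/n\le\epsilon_t\le\hat w+8\beta_t/\nu,\tag{21}$$
where the lower bound uses $\beta_t\ge C_6/\sqrt n$. The second term of the minimum is used only when $\beta_t$ exceeds a positive constant, and hence only in the last $O(\log n)$ steps. Summing over these steps gives
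$$\sum_t\Big(\mu+2\beta_t-\frac\nu2\eta(\epsilon_t)\Big)\le C\log n,\tag{22}$$
and every term of this sum is nonnegative.

**Regret.** If the check fails, the policy followed has $n\le2n_\pi/\kappa$. If it passes, each $\pi_t$ has $\hat w_{\pi_t}>1/2$, so $n\le8n_{\pi_t}/\kappa$. Each $\pi'=\pi'_t$ has $\hat w_{\pi'}\ge\hat w$. By (20) and (21), it is used as a deviation at most $4n_{\pi'}/\kappa+C\sqrt n$ times in conditional expectation. Lemma A.1(3) and (15) now bound the total regret by $CR$. This argument does not assume the good event.

**Tracking.** Condition on a first phase for which (16) and (17) hold and the check passes. Let $X_t$ be the self-information of the action, and let $\mathbf 1_t$ indicate that $\pi_t$ and $\pi'_t$ disagree at $s(t)$. The conditional mean of $X_t$ is $\mathrm H_2(\epsilon_t)\mathbf 1_t$ in an active step, and $X_t=0$ in a passive step. For $t\ge t_1+2$, the conditional mean of $\mathbf 1_t$ given the history through $s(t-1)$ is at least $\nu$.

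Consider the martingale differences obtained by centering the three sequences
$$X_t,\qquad Y_t+u(s(t+1))-u(s(t)),\qquad\mathrm H_2(\epsilon_t)\mathbf 1_t,$$
where $u$ belongs to $\pi_t$. Their fourth moments are bounded independently of $C_6$, because $\epsilon\log^4(1/\epsilon)$ is bounded.

Apply (10) to the last $\min\{n',\lfloor n2^{-k}\rfloor\}$ steps. The probability that a sum of the last $T$ differences exceeds $A\sqrt{T\log(en/T)}$ in absolute value, for some $T\in(n2^{-k-1},n2^{-k}]$, is at most $CA^{-4}(k+1)^{-2}$. These probabilities sum to at most $\delta/8$ for a sufficiently large constant $A$.

The terms in $u$ telescope within each of the at most $|\Pi|$ blocks. Replacing $h_{\pi_t}$ by $\hat h_{\pi_t}$ in $T$ steps costs $O(T/\sqrt n)=O(\sqrt T)$. Using (14), we can therefore fix $C_6$ so that, outside the event just bounded, the following hold for every $T$:
$$\iota_n-\iota_{n-T}\le\sum_{t>n-T}(\hat h_{\pi_t}+\beta_t)\quad\text{if the last $T$ steps are passive},\tag{23}$$
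$$\iota_n-\iota_{n-T}\ge\sum_{t>n-T}\Big(\hat h_{\pi_t}+\frac\nu2\eta(\epsilon_t)-\beta_t\Big)\quad\text{if they are active}.\tag{24}$$
Here we used $\sum_{t>n-T}\beta_t\ge C_6\sqrt{T\log(en/T)}$.

Assume also the good event, and put $W_t=\hat\iota_t-\bar\iota_t$. Then $W_{t_1}=0$. The increments of $W$ are $O(\log n)$, by (21) and because Laplace predictions are at least $1/(n+IK)$.

Classify each $W_t$ as negative or nonnegative, and let $t_2\ge t_1$ be the first time from which it stays in the class of $W_n$. Then $|W_{t_2}|\le C\log n$.

- If $W_n\ge0$, all steps after $t_2$ are passive. By (23), Lemma A.2 and $\mu\ge0$, we get $W_n\le C\log n$.
- If $W_n<0$, all steps after $t_2$ are active. By (24), (22) and Lemma A.2, we get $W_n\ge-C\log n$.

Lemma A.2 now gives (6). The total failure probability is at most $\delta/2+1/n\le\delta$. ∎

### B.3 Proof of Theorem 3.2

Suppose that, for each $\theta$, the values of $\chi$ on the box (5) lie in $\ell$ intervals of length at most $\omega$. By (6), the agent then has $(\ell,\ n\omega+C\log n)$-equipartition. We verify this for each rule of Section 4.

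On the box,
$$|\hat f-f|+|\hat w-w|\le Cw/M.\tag{25}$$
For $\hat w$, this follows from $|\hat y/y-1|\le C_1/M$. For $\hat f$, use $w>1/4$ when $y<2M$, and $1/\sqrt n\le2w/M$ otherwise.

**One set.** The rule $\chi=f+\alpha w$ satisfies (4). By (25) we may take $\omega=C/M$, and $\log n\le n/M$.

**Three sets.** The dyadic rule also satisfies (4). By (25), for $M_0$ large, the endpoints of the estimated interval are within $\alpha w/10$ of the true ones. Hence the estimated interval contains the core $[f+1.1\alpha w,\ f+1.9\alpha w]$. It is contained in the union of the core and two margins of length $0.2\alpha w$.

Choose $k$ with $0.4\alpha w<2^k\le0.8\alpha w$. The core contains a multiple of $2^k$, so the selected point is such a multiple. Each margin contains at most one of these. If the selected point lies in the core, it is the point that the rule would select from the core itself. Thus there are at most three values.

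**Two sets: verification of (4).** For $v<N$, we have $w>w_0$ and $q_0<\chi-\xi\le2q_0$. By (7), $q_0\ge4\alpha w_0$. Hence $\alpha w\le\chi-f\le3\alpha\eta(w)$.

In zone $j$, we have $\xi=f$ and $4^{-j-1}w_0<w\le4^{-j}w_0$. With (7), this gives
$$\alpha w\le q_{j+1}\le\alpha\eta(w).\tag{26}$$
Since $V$ lies between $\lfloor v\rfloor$ and $\lceil v\rceil$, we have $0\le\lambda\le1$. The quantity $q_{j+1}(k+2)$ exceeds $\xi$ by between $q_{j+1}$ and $6q_{j+1}$. Moreover,
$$3q_{j+1}\le q_j(\lfloor k/4\rfloor+2)-q_{j+1}(k+2)\le6q_{j+1}.\tag{27}$$
Thus $q_{j+1}\le\chi-f\le12q_{j+1}$, and (4) follows from (26).

**Two sets: values on the box.** Since $z-1<k-\xi/q_{j+1}\le z$, the definition of $G$ has the following consequence:

(∗∗) *If $v\ge N$ is within $1/4$ of an integer, then $V$ equals that integer.*

On the box, $\hat v$ lies in $\mathcal V=[v-1/32,\ v+1/32]$, so $z$ varies by at most $1/4$. By (25) and (7), choosing $C_2$ large gives
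$$|\hat\xi-\xi|\le C/M\le q_0/4 .$$
If $\mathcal V$ meets a zone $j$, then all of $\mathcal V$ lies above $N/2$. In that case $\xi=f$, $\hat\xi=\hat f$ and $y\ge2M$. Applying (26) at a point of $\mathcal V$ in that zone gives $q_{j+1}\ge\alpha w/2\ge\alpha M/(4\sqrt n)$. For $M_0$ large, therefore,
$$|\hat\xi-\xi|\le C_1/\sqrt n\le q_{j+1}/4 .$$
Consequently the argument of the floor in (8), and the argument of the floor defining $k$ within a zone, vary by at most $3/4$. Each of these floors takes at most two values. There are four cases.

1. *$\mathcal V$ lies below $N$.* Then (8) takes at most two values.
2. *$\mathcal V$ contains an integer in the interior of a zone.* By (∗∗), $\lambda$ is constant. So (9) is a function of $k$ and takes at most two values.
3. *$\mathcal V$ contains $2^jN$.* By (∗∗), on both sides of this point $\chi=q_j(\lfloor\hat\xi/q_j+\zeta\rfloor+2)$ with $0\le\zeta\le1/4$. Here $\zeta=z/4$ on the right. On the left, $\zeta=z$ if $j\ge1$ and $\zeta=0$ if $j=0$. Again there are at most two values.
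4. *$\mathcal V$ lies strictly between consecutive integers that are at least $N$.* Then $j$, $m$ and $\operatorname{sgn}(\hat v-m)$ are constant. For each of the two values of $k$, the rule depends only on $\hat\xi$. By (27), its Lipschitz constant is at most $6/N$. The values therefore lie in two intervals of length at most $12C_1/(N\sqrt n)$.

By (7), the resulting width is $C\log n+C\sqrt{n/(M^3\log M)}$.

Finally, $y\le\sqrt{2M\sqrt n}$ in every environment. If $M^2\log M\ge C\sqrt n$ with $C$ large, then (7) gives $v\le N/2$. Only the first case occurs, and the width is $C\log n$. ∎

### B.4 Proof of Theorem 3.3

For the lower bounds, let $M\sqrt n$ be the larger of $\sqrt n$ and the worst-case regret of the agent. By the first statement of Theorem 3.1, this changes the regret by at most a constant factor. That statement also gives the lower bound in (3).

For $\ell=1$, apply Theorem 3.1(1) with $p=1-\delta$. For $\ell=2$, one of the two sets has probability at least $(1-\delta)/2>1/3$, so Theorem 3.1(2) applies. Its first alternative gives $M\ge cn^{1/4}/\sqrt{\log n}$. Its second, together with $M\ge1$, gives $M^3\log(eM)\ge cB$, and hence $M\ge c(B/\log B)^{1/3}$.

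For the upper bounds, apply Theorem 3.2 with $C_0$ and $C'$ sufficiently large.

- For $\ell=1$, take $M=C'n/\sigma$. If this exceeds $\sqrt n$, use $\mathcal R_1\le n$.
- For $\ell=2$, take $M=C'n^{1/4}/\sqrt{\log n}$ or $M=C'(B/\log B)^{1/3}$, whichever is smaller. The first choice makes $M^2\log M$ a large multiple of $\sqrt n$. The second gives $M^3\log M\ge C'^3B/6$, so the width is at most $\sigma$.
- For $\ell\ge3$, take $M=M_0$. ∎

## References

Chase, Z., Moran, S., & Yehudayoff, A. (2023). Replicability and stability in learning. arXiv:2304.03757.

Chen, M., Pavan, A., Vinodchandran, N. V., Wang, R., & Yang, L. F. (2025). Regret-optimal list replicable bandit learning: Matching upper and lower bounds. In *International Conference on Learning Representations*.

Chen, Y., & Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.

Dixon, P., Pavan, A., Vander Woude, J., & Vinodchandran, N. V. (2023). List and certificate complexities in replicable learning. arXiv:2304.02240.

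Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, *7*, 1079–1105.

Gromov, M. (1993). *Asymptotic invariants of infinite groups*. Cambridge, UK: Cambridge University Press.

Hall, P., & Heyde, C. C. (1980). *Martingale limit theory and its application*. New York: Academic Press.

Iwata, K. (2011). An information-theoretic analysis of return maximization in reinforcement learning. *Neural Networks*, *24*(10), 1074–1081.

Iwata, K., Ikeda, K., & Sakai, H. (2006). The asymptotic equipartition property in reinforcement learning and its relation to return maximization. *Neural Networks*, *19*(1), 62–75.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, *60*(3), 383–396.

Puterman, M. L. (1994). *Markov decision processes: Discrete stochastic dynamic programming*. New York: Wiley.

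Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Technical Journal*, *27*, 379–423, 623–656.

Wang, K., Ye, Y., & Zhong, H. (2026). Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841.

Zhang, B., Chen, M., Pavan, A., Vinodchandran, N. V., Yang, L. F., & Wang, R. (2025). List replicable reinforcement learning. arXiv:2512.00553.
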